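# Optimal Dependence on the Condition Number in Differentially Private ReLU Regression Below $d/\varepsilon$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU regression under $(\varepsilon,\delta)$-Differential Privacy (DP), with $N$ samples, dimension $d$ and noise variance $\sigma^2$. Let $r=d/(N\varepsilon)$. Ding et al. (2025) proved a lower bound of order $\sigma^2r^2$ on the excess risk. Their upper bound is larger by factors that depend on the condition number $\kappa$ and on the norm of the parameter. We determine how far these factors can be reduced for Gaussian features when $d\lesssim N\le d/\varepsilon$. We first show that excess risk $O(\kappa\sigma^2r^2)$ is attainable whatever the norm. We then show that no smaller power of $\kappa$ is attainable, even by improper predictors, and even if the covariance is revealed after the private release. The growth in $\kappa$ stops only when $\log\kappa$ is of order $\Phi=\min\{r^2,r\sqrt d\}$. With no bound on $\kappa$ or on the norm, the minimax risk is of order $\sigma^2r^2e^{\Theta(\Phi)}$, with no logarithmic loss in the exponent. The lower bound comes from a tracing attack on the features, applied to the difference of two posterior samples.

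## 1 Introduction

Differential Privacy (Dwork et al., 2006) limits what a trained model reveals about any one record, and a basic question is how much accuracy this costs. ReLU regression is among the simplest non-convex models in which to ask it. One observes $N$ i.i.d. records $(x_n,y_n)$ with

$$y=f_{w_*}(x)+z,\qquad f_w(x)=\max\{x^\top w,0\},$$

where $z$ has mean zero and variance $\sigma^2$. The goal is a private predictor with small excess risk under the squared loss.

Let $H=\mathbb E[xx^\top]$ have condition number $\kappa$, and let $r=d/(N\varepsilon)$. For symmetric sub-Gaussian features, Ding et al. (2025) bound the privacy part of the excess risk by

$$\tilde O\big(\kappa^2(\sigma^2+\|w_*\|_H^2)\,r^2\big)\quad\text{from above and}\quad\Omega(\sigma^2r^2)\quad\text{from below}.$$

The bounds agree up to logarithms when $\kappa$ and $\|w_*\|_H/\sigma$ are constant. Without privacy, neither quantity affects the rate. One may therefore hope to remove both.

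We show that this is impossible when $N\le d/\varepsilon$. There the upper bound above is no better than predicting zero, while the lower bound leaves room for accurate prediction whenever $\sigma r\ll\|w_*\|_H$. This range contains every $N\le d^2$ at the budget $\varepsilon=N^{-1/2}$, which is the order for which Ding et al. analyze their first algorithm.

Let $\mathcal M(\kappa,B)$ be the private minimax excess risk for Gaussian features with $\kappa^{-1}I\preceq H\preceq I$ and $\|w_*\|_2\le B$. Put

$$\Phi=\min\Big\{\frac{d^2}{N^2\varepsilon^2},\ \frac{d^{3/2}}{N\varepsilon}\Big\}.$$

Suppose that $N\ge Cd$, $\delta=N^{-3}$, $C\log N\le N\varepsilon\le d$ and $B\ge\sigma r$. For every $\theta\in(0,1)$ we prove

$$c_\theta\min\Big\{\kappa,\frac{B^2}{\sigma^2r^2},e^{c_\theta\Phi}\Big\}^{1-\theta}\ \le\ \frac{\mathcal M(\kappa,B)}{\sigma^2r^2}\ \le\ C\min\Big\{\kappa,\frac{B^2}{\sigma^2r^2},e^{C\Phi}\Big\}.\tag{1}$$

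This statement combines three contributions.

**1)** We give an algorithm, DP-Isotropic, with excess risk $O(\kappa\sigma^2r^2)$ for every $w_*$ (Theorem 2).

**2)** We give a second algorithm, DP-Graded, with excess risk $O(\sigma^2r^2e^{C\Phi})$ for every $H$ and every $w_*$ (Theorem 3).

**3)** Our main result is the matching lower bound (Theorem 5). It shows that the first power of $\kappa$ is optimal, and that $\Phi$ is the right exponent on both sides of the transition at $N\varepsilon=\sqrt d$. It applies to arbitrary predictors. An algorithm that knows $H$ in advance attains $O(\sigma^2r^2)$, so not knowing $H$ has an exponential cost.

## 2 Related Work

**Private ReLU and Linear Regression.** Private ReLU regression was studied by Shen et al. (2023) and Ding et al. (2024, 2025). For linear regression, the gradient methods of Varshney et al. (2022) and Liu et al. (2023) pay $\kappa^2$ and $\kappa$, respectively, in the privacy term. Liu et al. (2022), Brown et al. (2024) and Anderson et al. (2025) remove $\kappa$, but their guarantees all require $N\gtrsim d/\varepsilon$. Our proofs also cover linear regression, and they show that this requirement cannot be dropped.

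**Private Lower Bounds.** The bound $\sigma^2r^2$ comes from tracing attacks in which the feature distribution is fixed (Cai et al., 2021, 2023). We use the score-attack template of those papers. Kamath et al. (2022) and Narayanan (2023) trace a random covariance in order to prove lower bounds for estimating it. Closest in spirit is Gaucher et al. (2026). They show that an unknown covariance rules out dimension-free private mean estimation, by drawing the covariance as a random projector and turning an estimator into a private sampler. Our loss is measured in the unknown geometry itself, and our bound compounds over many spectral scales. We know of no earlier lower bound for $(\varepsilon,\delta)$-DP regression with Gaussian features whose excess risk grows with $\kappa$.

**Privacy from Stability.** Our sampler uses propose-test-release (Dwork and Lei, 2009) with the safety test of Brown et al. (2021). Its maximum over subsets, minimum over deletions and average over levels adapt devices of Fang et al. (2022) and Linder et al. (2025) from real-valued statistics to log-densities. One step uses nearly bounded noise, following an idea of Dagan and Kur (2022).

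## 3 Preliminaries

**Notations.** We write $\|v\|_A^2=v^\top Av$ and $s_+=\max\{s,0\}$. Throughout,

$$m=N\varepsilon,\qquad r=d/m,\qquad \Phi=\min\{r^2,r\sqrt d\}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

**Definition 1 (Differential Privacy).** Write $P\approx_{\varepsilon,\delta}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Two datasets are neighbors if they differ in at most one record. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(D)\approx_{\varepsilon,\delta}M(D')$ for all neighbors $D,D'$.

**Definition 2 (Model and Minimax Risk).** The class $\mathcal P(\kappa,B)$ consists of the laws with $x\sim\mathcal N(0,H)$, independent $z\sim\mathcal N(0,\sigma^2)$, $\kappa^{-1}I\preceq H\preceq I$ and $\|w_*\|_2\le B$. We allow $B=\infty$, and $\kappa=\infty$ with $H\succ0$. The level $\sigma>0$ is known. The excess risk of a predictor $\hat f$ is

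$$\mathcal E(\hat f)=\tfrac12\mathbb E(\hat f(x)-y)^2-\tfrac12\sigma^2=\tfrac12\mathbb E(\hat f(x)-f_{w_*}(x))^2 .$$

We let $\mathcal M(\kappa,B)$ be the infimum of those $\alpha$ for which some $(\varepsilon,\delta)$-DP algorithm achieves $\mathcal E\le\alpha$ with probability at least $1/2$ under every law in $\mathcal P(\kappa,B)$.

These laws satisfy the tail, fourth-moment and symmetry conditions of Ding et al. (2025). For $\Delta=f_w-f_{w'}$, checking signs gives $|x^\top(w-w')|=|\Delta(x)|+|\Delta(-x)|$. Since $x$ is symmetric,

$$\tfrac14\|w-w'\|_H^2\le\mathbb E\,\Delta(x)^2\le\tfrac12\|w-w'\|_H^2.\tag{2}$$

**Assumption 1 (Upper Bounds).** For a large absolute constant $C_0$, we have $N\ge C_0d$, $0<\delta\le0.01$ and $C_0\log(1/\delta)\le m\le d$.

**Assumption 2 (Lower Bound).** We have $d\ge2$, $\varepsilon\le1$, $1\le m\le d$ and $\delta\log(2e/\delta)\le1/(Nd)$.

**Remark 1.** Both assumptions hold when $\delta=N^{-3}$, $N\ge C_0d$ and $3C_0\log N\le m\le d$.

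## 4 DP-Isotropic Algorithm

Both of our algorithms call one sampler. Let $k=\lfloor\eta N\rfloor$ for a small absolute constant $\eta\le1/24$. Let $J$ range over the subsets of $[N]$ of size $3k$. A *proposal rule* assigns to each $J$ a positive probability density $p_J$ on $\mathbb R^d$, computed from the records outside $J$.

> **Algorithm 1: DP-Sample**
>
> **Input:** dataset $D$ and a proposal rule.
>
> 1. For $0\le h\le3k$, set $G_h^D(v)=\min_{|I|=h}\max_{J\supseteq I}\log p_J(v)$.
> 2. Set $G^D=\frac1k\sum_{h=k+1}^{2k}G_h^D$. Let $P_D$ have density proportional to $e^{G^D}$.
> 3. Call a dataset $D'$ *safe* if $P_{D'}\approx_{\varepsilon/2,\delta}P_{D''}$ for all its neighbors $D''$. Let $s(D)$ be the Hamming distance from $D$ to the unsafe datasets, capped at $k$.
> 4. If $s(D)+\mathrm{Lap}(2/\varepsilon)>k/2$, **return** a draw from $P_D$. Otherwise **return** $0$.

For Borel rules, the unsafe set is analytic, so $s$ is universally measurable. Fix one set $J_0$ and use the subscript $0$ for it. The disagreement among the proposals on $D$ is measured by

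$$\omega=\max_J\log p_J-\min_J\log p_J,\qquad Z=\int e^{2\omega}p_0 .$$

**Theorem 1 (Privacy Guarantee).** *Let $\varepsilon k\ge10\log(2/\delta)$. DP-Sample is $(\varepsilon,\delta)$-DP for every proposal rule. On any dataset with $Z\le e^{\varepsilon k/10}$, its output lies in a given set $E$ with probability at most $\delta+Z\sqrt{p_0(E)}$.*

We center the proposals at approximate least-squares fits. Let $\hat w_J$ be a measurably chosen vector with

$$\sum_{n\notin J}(f_{\hat w_J}(x_n)-y_n)^2\le2N\sigma^2,$$

or $0$ if there is none. For a large absolute constant $C_1$, set

$$\rho=C_1\sqrt d/m .$$

**DP-Isotropic** runs DP-Sample with $p_J=\mathcal N(\hat w_J,\kappa\sigma^2\rho^2I)$.

**Theorem 2 (Utility Guarantee).** *Under Assumption 1, for finite $\kappa$ and every law in $\mathcal P(\kappa,\infty)$, the output $w$ of DP-Isotropic satisfies $\mathcal E(f_w)\le C\kappa\sigma^2r^2$ with probability at least $0.9$.*

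**Remark 2.** In this range, Theorem 2 replaces the factor $\kappa^2(\sigma^2+\|w_*\|_H^2)$ of Ding et al. (2025) by $\kappa\sigma^2$ and has no logarithms. Their algorithms are efficient and ours are not. Our purpose is to identify the minimax risk.

## 5 Advanced DP-Graded Algorithm

To avoid $\kappa$, the noise must follow the shape of the data. We let its scale grow geometrically along the Cholesky coordinates of the sample covariance. Faster growth makes the noise less sensitive to the features, at the price of a larger error.

Write each $A\succ0$ as $L_A^\top L_A$, where $L_A$ is lower triangular with positive diagonal. Let $\phi_j(A)=\log\big((L_A)_{jj}^2\big)$. Set $A_J=\frac1N\sum_{n\notin J}x_nx_n^\top$, replaced by $I$ if it is singular.

Let $X\in\mathbb R^d$ have i.i.d. coordinates distributed as $X_0+d^{-1/4}\gamma$. Here $X_0$ has density proportional to $(1-s^2)^4$ on $[-1,1]$, and $\gamma$ is an independent standard normal.

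To simplify notation, the algorithm receives two datasets of $N$ records each. Splitting one dataset in half changes only the constants. The absolute constant $C_2\ge1$ is fixed in Lemma 8.

> **Algorithm 2: DP-Graded**
>
> **Input:** datasets $D_1,D_2$.
>
> 1. If $\rho\le1$, set $\beta_j(A)=(\sigma\rho)^{-2}\exp(-\rho^2j)$.
> 2. If $\rho>1$, run DP-Sample on $D_1$ with $p_J$ the law of $\phi(A_J)+\rho X$, and call the result $\tilde\phi$. Set $\beta_j(A)=(\sigma\rho)^{-2}\exp(\tilde\phi_j-\phi_j(A)-4C_2\rho j)$.
> 3. Set $\Pi_A=L_A^\top\operatorname{diag}(\beta_1(A),\dots,\beta_d(A))\,L_A$.
> 4. **Return** the output of DP-Sample on $D_2$ with $p_J=\mathcal N(\hat w_J,\Pi_{A_J}^{-1})$.

**Theorem 3.** *Under Assumption 1, DP-Graded is $(\varepsilon,\delta)$-DP. For every law in $\mathcal P(\infty,\infty)$, its output $w$ satisfies $\mathcal E(f_w)\le C\sigma^2r^2e^{C\Phi}$ with probability at least $0.9$.*

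**Remark 3.** The two branches give the two terms of $\Phi$. When $\rho\le1$, the log-variance grows by $\rho^2d\asymp r^2$ in total. When $\rho>1$, the scales $\phi_j$ are released first, each to accuracy $O(\rho)$. The growth must outpace these errors, which costs $\rho d\asymp r\sqrt d$.

## 6 Lower Bound

We now show that neither algorithm can be substantially improved. We draw both $w$ and $H$ at random, with $\kappa$ and $B$ finite.

Fix an integer $1\le T\le\min\{d/2,r^2\}$, and take disjoint blocks $I_1,\dots,I_T\subseteq[d]$ of size $b=\lfloor d/T\rfloor$. Let $\Lambda$ be diagonal, with entry $\lambda_t$ on $I_t$ and $1$ elsewhere, where

$$\kappa^{-1}=\lambda_1\le\dots\le\lambda_T=1,\qquad g_t=\tfrac12\log(\lambda_{t+1}/\lambda_t).$$

Let $H=Q\Lambda Q^\top$ with $Q$ a Haar orthogonal matrix, and write $\vartheta=(Q,\Lambda)$. Independently, let $w$ have i.i.d. coordinates with density proportional to $\cos^2(\pi\sqrt d\,s/(2B))$ on $|s|\le B/\sqrt d$. We use two spectra.

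- **Fixed spectrum.** Here $T=1+\lceil\frac12\log\kappa\rceil$ and all $g_t$ are equal, so $g_t\le1$.
- **Random spectrum.** Here $T\ge3$ is odd and $R=(\log\kappa)/(T-1)\ge1$. The values $\frac12\log\lambda_t$ for odd $t$ are spaced $R$ apart. Each value for even $t$ is independently uniform between its two neighbors. Thus every $g_t$ is uniform on $[0,R]$.

Let $o=M(D)$ be the output of an $(\varepsilon,\delta)$-DP algorithm, in any standard Borel space. The usual attack correlates a record with the error of an estimated parameter, but an improper predictor has no such parameter. We use a standard Bayesian device instead, and draw a conditionally independent copy $w'$ of $w$ given $(o,\vartheta)$. Set

$$v=Q^\top(w'-w),\qquad a_t=\|v_{I_t}\|_2^2,\qquad \ell_t=\tfrac12\log(a_t/a_{t+1}).$$

For a record $(x,y)$, let $\xi=\Lambda^{-1/2}Q^\top x$. Our main attack is built from the statistic

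$$\sum_{t<T}\chi_t\sinh(g_t)\,\frac{\langle v_{I_t},\xi_{I_t}\rangle\langle v_{I_{t+1}},\xi_{I_{t+1}}\rangle}{a_t+a_{t+1}},\qquad \chi_t=\big(\ell_t-(g_t-1)_+\big)_+ .$$

It does not use the label. Informally, accurate prediction requires little uncertainty about $w$ along the large eigenvalues, while privacy of the labels forces much uncertainty along the small ones. This imbalance reveals the eigenvectors, and the attack detects it.

**Lemma 4.** *Under Assumption 2, parts 1 and 2 hold for both spectra, and part 3 holds for the random spectrum.*

1. *(Labels)* $\ \mathbb E\,a_1^{-1/2}\le CT/\min\{B,\sqrt\kappa\,\sigma r\}$.
2. *(Eigenvectors)* $\ \mathbb E\sum_{t<T}\chi_t\le CT^{3/2}/\min\{r,\sqrt d\}$.
3. *(Eigenvalues)* $\ \mathbb E\sum_{t<T}(\ell_t)_+\le C\big(T\sqrt R+mR^2\sqrt d\big)$.

Part 1 makes the uncertainty large in the lowest eigenspace. Parts 2 and 3 carry it to the highest eigenspace, where it costs $\kappa$ times as much.

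**Theorem 5.** *Let Assumption 2 hold.*

*(a) If $\min\{r,\sqrt d\}\ge(2+\log\kappa)^{3/2}$, then*

$$\mathcal M(\kappa,B)\ge\frac{c\,\min\{B^2,\kappa\sigma^2r^2\}}{(2+\log\kappa)^2}.$$

*This holds even if the algorithm knows the eigenvalues of $H$.*

*(b) For each $\theta\in(0,1)$ there is $c_\theta>0$, depending only on $\theta$, such that for all $\kappa\in[1,\infty]$ and $B\in[\sigma r,\infty]$,*

$$\mathcal M(\kappa,B)\ge c_\theta\,\sigma^2r^2\min\Big\{\kappa,\frac{B^2}{\sigma^2r^2},e^{c_\theta\Phi}\Big\}^{1-\theta}.$$

*Both parts remain true when the predictor may be any function of the private output and of $H$.*

**Remark 4.** The zero predictor has excess risk at most $B^2/4$. Theorems 2, 3 and 5(b) therefore give (1). Part (a) matches the upper bounds up to a factor $O((2+\log\kappa)^2)$. At $\varepsilon=N^{-1/2}$, $\delta=N^{-3}$ and $Cd\le N\le d^2$, the unrestricted minimax risk exceeds $\sigma^2r^2$ by a factor of order $\exp(\Theta(d^2/N))$.

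**Remark 5.** An algorithm that knows $H$ can whiten the features and apply Theorem 2 with $\kappa=1$, obtaining $O(\sigma^2r^2)$. Knowledge of $H$ thus gives an exponential gain before the release, whereas the lower bound persists if $H$ is learned afterwards.

## 7 Conclusion

Below $d/\varepsilon$ samples, the condition number and the parameter norm cannot both be removed from the risk of private ReLU regression. With no bound on the norm, the optimal power of $\kappa$ is one, until the loss saturates at $e^{\Theta(\Phi)}$. The proofs apply equally to linear regression, after deleting one indicator in Appendix C. They leave open the constant in the exponent, and whether efficient algorithms attain these rates.

## References

- P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321, 2025.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
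- G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.
- G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. COLT, 2024.
- T. Cai, Y. Wang, L. Zhang. The cost of privacy. *Annals of Statistics*, 49(5), 2021.
- T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
- Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
- M. Ding, M. Lei, L. Zhu, S. Wang, D. Wang, J. Xu. Revisiting differentially private ReLU regression. NeurIPS, 2024.
- M. Ding, M. Lei, S. Wang, T. Zheng, D. Wang, J. Xu. Nearly optimal differentially private ReLU regression. UAI, 2025. arXiv:2503.06009.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
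- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS, 2022.
- R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
- X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.
- X. Liu, P. Jain, W. Kong, S. Oh, A. Suggala. Label robust and differentially private linear regression. NeurIPS, 2023.
- S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.
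- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
- H. Shen, C.-L. Wang, Z. Xiang, Y. Ying, D. Wang. Differentially private non-convex learning for multi-layer neural networks. arXiv:2310.08425, 2023.
- P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686, 2022.

---

# Supplementary Material

## A DP-Isotropic

### A.1 Privacy Guarantee

**Proof of Theorem 1.** The function $s$ has sensitivity one, so the test is $\varepsilon/2$-DP. If either of two neighbors is safe, composition gives the privacy inequality. If both are unsafe, each passes the test with probability $\frac12e^{-\varepsilon k/4}\le\delta$ and otherwise returns $0$. This proves privacy.

For the second claim, we first show that neighbors $D',D''$ satisfy

$$G^{D''}_{h+1}\le G^{D'}_h\qquad(0\le h<3k).\tag{3}$$

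At a given point, take a minimizing $I$ for $D'$. Enlarge it to a set of size $h+1$ that contains the differing index. Every $J$ containing the enlarged set gives the same proposal on both datasets, which proves (3). Taking $D'=D''$ shows that $G_h$ decreases in $h$.

Let $D'$ be within distance $k$ of $D$. Iterating (3) gives $G_{3k}^D\le G_h^{D'}\le G_0^D$ for $k\le h\le2k$. The two ends are $\min_J\log p_J$ and $\max_J\log p_J$ on $D$. Hence

$$p_0e^{-\omega}\le e^{G^{D'}}\le p_0e^{\omega}.$$

Jensen's inequality gives $\int p_0e^{-\omega}\ge Z^{-1/2}$. By Cauchy–Schwarz,

$$P_{D'}(E)\le Z^{1/2}\int_Ee^\omega p_0\le Z\sqrt{p_0(E)}.\tag{4}$$

Let $\Omega=\{\omega\le\varepsilon k/4\}$. The first inequality of (4) gives

$$P_{D'}(\Omega^c)\le Z^{3/2}e^{-\varepsilon k/4}\le e^{-\varepsilon k/10}\le\delta/2 .$$

Now let $D',D''$ be neighbors, both within distance $k$ of $D$. By (3) and telescoping,

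$$G^{D''}-G^{D'}\le\frac{G_k^{D'}-G_{2k}^{D'}}k\le\frac\omega k ,$$

and the same holds with the roles exchanged. Conditioned on $\Omega$, the two laws therefore have density ratio at most $e^{\varepsilon/2}$. It follows that $(1-\delta/2)P_{D''}(E\cap\Omega)\le e^{\varepsilon/2}P_{D'}(E)$, and so $P_{D''}(E)\le e^{\varepsilon/2}P_{D'}(E)+\delta$.

Thus every dataset within distance $k-1$ of $D$ is safe, and $s(D)=k$. The test fails with probability at most $\delta$, and (4) finishes the proof. ∎

### A.2 Utility Guarantee

We use two standard facts (Boucheron et al., 2013).

- If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$. Hence $\mathbb P(|F-\mathbb EF|>s)\le2e^{-s^2/(2L^2)}$ and $\mathbb Ee^{(F-\mathbb EF)^2/(4L^2)}\le3$.
- For a class of sets of VC dimension $O(d)$ and $N\ge Cd$, all empirical frequencies are within $0.05$ of their means with probability at least $1-e^{-cN}$.

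Let $\mathcal K=\{A:H/128\preceq A\preceq2H\}$. The next lemma is a small-ball argument in the style of Mendelson (2015).

**Lemma 6.** *With probability at least $1-Ce^{-cN}$, every $J$ satisfies $\|\hat w_J-w_*\|_H\le32\sigma$ and $A_J\in\mathcal K$.*

**Proof.** Let $E_w=\{x:|f_w(x)-f_{w_*}(x)|\ge\|w-w_*\|_H/4\}$. With probability above $0.6$ we have $|x^\top(w-w_*)|\ge\|w-w_*\|_H/2$. In that case the identity before (2) puts $x$ or $-x$ in $E_w$. So $\mathbb P(E_w)\ge0.3$.

Each $E_w$ is a Boolean combination of boundedly many halfspaces, so these sets have VC dimension $O(d)$. With the stated probability, the following therefore hold:

- every $E_w$ contains at least $N/4$ sample points;
- $\sum_nz_n^2\le2N\sigma^2$;
- $\frac1N\sum_nx_nx_n^\top\preceq2H$.

The last two are the usual Gaussian norm bounds. Since $|J|\le N/8$, for all $w$ and $J$,

$$\sum_{n\notin J}(x_n^\top(w-w_*))^2\ge\sum_{n\notin J}(f_w(x_n)-f_{w_*}(x_n))^2\ge\frac N{128}\|w-w_*\|_H^2 .$$

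This gives $A_J\succeq H/128$. The vector $w_*$ is feasible in the definition of $\hat w_J$. By the triangle inequality, the middle sum at $w=\hat w_J$ is at most $8N\sigma^2$, which gives the bound $32\sigma$. ∎

For each call to DP-Sample we will prove that

$$\log Z\le C(1+\sqrt d/\rho)=C(1+m/C_1),\tag{5}$$

with $C$ independent of $\eta,C_0,C_1$. We choose $\eta$ first, then $C_1$, then $C_0$. Since $\varepsilon k\ge\eta m/2$, these choices ensure both hypotheses of Theorem 1.

Also, $m\le d$ gives $1/\rho\le\sqrt d$, so (5) implies $Z\le e^{Cd}$. Suppose that $p_0$ is an affine image of $\zeta\sim\mathcal N(0,I_d)$. Theorem 1 and Gaussian concentration then show that, with probability at least $0.98$, the output is the image of a vector with $\|\zeta\|_2\le C\sqrt d$.

**Proof of Theorem 2.** Work on the event of Lemma 6, and write $w=\hat w_0+\sqrt\kappa\,\sigma\rho\,\zeta$. Since $\|\hat w_J-\hat w_0\|_2\le64\sqrt\kappa\,\sigma$, we have $\omega\le C(\|\zeta\|_2/\rho+\rho^{-2})$. Gaussian concentration and $\rho^{-2}\le\sqrt d/\rho$ give (5). With probability at least $0.98$, the output therefore satisfies

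$$\|w-w_*\|_H^2\le C\sigma^2+C\kappa\sigma^2\rho^2d .$$

Since $\rho^2d=C_1^2r^2$ and $r\ge1$, the claim follows from (2). ∎

## B DP-Graded

### B.1 Privacy Guarantee

A record of $D_1$ affects the output only through $\tilde\phi$, which is $(\varepsilon,\delta)$-DP. For each fixed $\tilde\phi$, the last step is $(\varepsilon,\delta)$-DP in $D_2$. Hence DP-Graded is $(\varepsilon,\delta)$-DP.

### B.2 Utility Guarantee

We first record some properties of the coordinates $u=L_Av$. Triangularity gives

$$S_j^A(v):=\sum_{i\le j}u_i^2=\min\{\|v'\|_A^2:\ v'_i=v_i\text{ for }i\le j\}.$$

Moreover, $e^{\phi_j(A)}$ is the value of $S_j^A$ at the $j$th basis vector. Both quantities are monotone and homogeneous in $A$. Thus, for $A\in\mathcal K$,

$$S_j^A\asymp S_j^H,\qquad |\phi_j(A)-\phi_j(H)|\le\log128.\tag{6}$$

Differentiate $A=L_A^\top L_A$ in a symmetric direction $\dot A=L_A^\top EL_A$. Then $\dot L_AL_A^{-1}$ is the lower triangular matrix whose sum with its transpose is $E$. Hence

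$$\dot u_j=\tfrac12E_{jj}u_j+\sum_{i<j}E_{ij}u_i,\qquad\dot\phi_j=E_{jj}.\tag{7}$$

On the convex set $\mathcal K$ we have $\|E\|_F\le128\|H^{-1/2}\dot AH^{-1/2}\|_F$.

**Lemma 7.** *Fix $\tau>0$ and a norm $\|\cdot\|_*$. Let $(F_A)_{A\in\mathcal K}$ be a fixed family of linear forms, or of quadratic forms, such that*

$$|F_A(v)-F_{A'}(v)|\le\|H^{-1/2}(A-A')H^{-1/2}\|_F\qquad\text{whenever }\|v\|_*\le1.$$

*Let $\eta$ and $d/N$ be small enough in terms of $\tau$. Then, with probability at least $1-2e^{-c\tau^2N}$, we have $|F_{A_J}(v)-F_{A_{J'}}(v)|\le\tau$ for all $\|v\|_*\le1$ and all $J,J'$ with $A_J,A_{J'}\in\mathcal K$.*

**Proof.** Let $\Xi$ be the standard Gaussian matrix with rows $H^{-1/2}x_n$, $n\notin J$. On the set where $A_J\in\mathcal K$ we have $\|\Xi\|_{\rm op}\le\sqrt{2N}$. On that set, $F_{A_J}(v)$ is therefore a $\sqrt{8/N}$-Lipschitz function of $\Xi$.

Extend this function to all $\Xi$ with the same constant. The mean of the extension does not depend on $J$. A deviation above $\tau/4$ has probability at most $2e^{-\tau^2N/256}$. Take a union bound over the at most $(e/(3\eta))^{3\eta N}$ sets $J$, and over a $\frac18$-net of the unit ball with at most $17^d$ points. The form $F_{A_J}-F_{A_{J'}}$ is then at most $\tau/2$ in absolute value on the net.

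Let $s$ be the supremum of its absolute value on the ball. Moving to the nearest net point changes the value by at most $s/2$, using polarization in the quadratic case. Hence $s\le\tau$. ∎

By (7), Lemma 7 applies to $F_A(v)=\langle v,\phi(A)\rangle/128$ with the Euclidean norm. Together with Lemma 6, it shows that with probability at least $1-Ce^{-cN}$,

$$\|\phi(A_J)-\phi(A_{J'})\|_2\le1/32\qquad\text{for all }J,J'.\tag{8}$$

**Lemma 8.** *If $\rho>1$, then $\|\tilde\phi-\phi(H)\|_\infty\le C_2\rho$ with probability at least $0.97$.*

**Proof.** Let $e^{-\psi}$ be the density of $X_1=X_0+d^{-1/4}\gamma$. It is a log-concave density convolved with a Gaussian of variance $d^{-1/2}$, so $0\le\psi''\le\sqrt d$. Differentiating either factor of the convolution gives

$$\psi'(X_1)=\mathbb E\Big[\frac{8X_0}{1-X_0^2}\,\Big|\,X_1\Big]=d^{1/4}\,\mathbb E[\gamma\mid X_1].$$

By Jensen's inequality, $\mathbb E\psi'(X_1)^4\le C$ and $\mathbb E\exp\big(\psi'(X_1)^2/(4\sqrt d)\big)\le\sqrt2$.

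Work on the events of Lemma 6 and (8). At the point $\phi(A_0)+\rho X$, let $Y^2=\sum_j\psi'(X_j)^2$. Taylor's theorem, (8) and $Y\le\sqrt d+Y^2/\sqrt d$ give

$$2\omega\le\frac Y{8\rho}+\frac{\sqrt d}{512\rho^2}\le\frac{\sqrt d}\rho+\sum_jW_j,\qquad W_j=\frac{\psi'(X_j)^2}{8\rho\sqrt d}.$$

The $W_j$ are independent. By Cauchy–Schwarz, $\mathbb Ee^{W_j}\le1+\mathbb E[W_je^{W_j}]\le1+C/(\rho\sqrt d)$. This proves (5), and in particular $Z\le e^{C\sqrt d}$.

Finally, $\mathbb P(\|X\|_\infty>1+s)\le2de^{-s^2\sqrt d/2}$. Apply Theorem 1 with a large constant $s$, and use (6). ∎

**Proof of Theorem 3.** Privacy was shown in B.1. If $\rho>1$, condition on a value of $\tilde\phi$ as in Lemma 8; it is independent of $D_2$. Work on the events of Lemma 6 and (8) for $D_2$.

Write $\bar\beta_j=\beta_j(H)$ and $\bar\beta_{d+1}=0$. By (6), $\beta_j(A)\asymp\bar\beta_j$ on $\mathcal K$. In both branches $\bar\beta_1\le(\sigma\rho)^{-2}$. The ratio $\bar\beta_{j+1}/\bar\beta_j$ is at most $e^{-\rho^2}$ when $\rho\le1$, and at most $e^{-2\rho}$ when $\rho>1$. Define

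$$\|v\|_*^4=\sum_j(\bar\beta_j^2-\bar\beta_{j+1}^2)\,S_j^H(v)^2 .$$

This is a norm, being a weighted $\ell_4$ sum of the seminorms $(S_j^H)^{1/2}$, the last of which is a norm. For $A\in\mathcal K$ and $u=L_Av$, summation by parts and (6) give

$$\sum_{i,j}\bar\beta_{\max(i,j)}^2u_i^2u_j^2\asymp\|v\|_*^4,\qquad \|v\|_{\Pi_A}^2\asymp\sum_j(\bar\beta_j-\bar\beta_{j+1})S_j^H(v).\tag{9}$$

**Stability of the shape.** If $\rho\le1$, then by (7) the derivative of $\|v\|_{\Pi_A}^2$ is $\sum_{i,j}\beta_{\max(i,j)}u_iu_jE_{ij}$. By (9), its absolute value is at most $C\|v\|_*^2\|E\|_F$.

If $\rho>1$, then $\dot\beta_j=-E_{jj}\beta_j$ cancels the terms with $i=j$. The squares of the remaining coefficients sum to

$$2\sum_{j\ge2}\beta_j^2u_j^2S_{j-1}^A\le Ce^{-2\rho}\sum_{j\ge2}(\bar\beta_jS_j^H)(\bar\beta_{j-1}S_{j-1}^H)\le Ce^{-2\rho}\|v\|_*^4 .$$

The last step uses Cauchy–Schwarz and $\bar\beta_j^2\le2(\bar\beta_j^2-\bar\beta_{j+1}^2)$.

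Put $\mu=\min\{1,1/\rho\}$. In both branches the derivative is at most $C\mu\|v\|_*^2\|E\|_F$ in absolute value. By Lemma 7, except with probability $2e^{-c\tau^2N}$,

$$\big|\|v\|_{\Pi_{A_J}}^2-\|v\|_{\Pi_{A_0}}^2\big|\le C\tau\mu\|v\|_*^2\qquad\text{for all }J,v.\tag{10}$$

**The bound on $Z$.** Under $p_0$, write $w=\hat w_0+v$ with $(L_{A_0}v)_j=\zeta_j/\sqrt{\beta_j(A_0)}$ and $\zeta$ standard Gaussian. Let $Y=\|v\|_*$. By (9),

$$Y^4\le C\sum_{i,j}e^{-\min\{\rho^2,1\}|i-j|}\,\zeta_i^2\zeta_j^2 .$$

So $Y$ is a norm of $\zeta$ bounded by $C\|\zeta\|_2$, and is therefore $C$-Lipschitz. Also $\mathbb EY^4\le Cd/\min\{\rho^2,1\}$, which gives $\mu(\mathbb EY)^2\le C\sqrt d/\rho$ in both branches.

We have $\log\det\Pi_A=\sum_j(\log\beta_j(A)+\phi_j(A))$. This does not depend on $A$ when $\rho>1$. When $\rho\le1$, it varies with $J$ by at most $\sqrt d\le\sqrt d/\rho$, by (8).

For the centers, Lemma 6 gives $\|\hat w_J-\hat w_0\|_{\Pi_{A_J}}\le C/\rho$, and (9) gives $\|v\|_{\Pi_{A_J}}\le C\|\zeta\|_2$. Expanding the Gaussian log-densities and using (10), we obtain

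$$\omega\le C\Big(\frac{\sqrt d}\rho+\frac{\|\zeta\|_2}\rho+\tau\mu Y^2\Big).$$

Now use $Y^2\le2(\mathbb EY)^2+2(Y-\mathbb EY)^2$, and fix $\tau$ to be a small absolute constant. Cauchy–Schwarz and Gaussian concentration give (5). This choice of $\tau$, together with (8), determines $\eta$.

**The error.** With probability at least $0.98$ the output has $\|\zeta\|_2\le C\sqrt d$. Then $\|w-w_*\|_H^2\le C\sigma^2+Cd/\bar\beta_d$.

- If $\rho\le1$, then $d/\bar\beta_d=C_1^2\sigma^2r^2e^{C_1^2r^2}$ and $\Phi=r^2$.
- If $\rho>1$, then $d/\bar\beta_d\le C_1^2\sigma^2r^2e^{5C_1C_2r\sqrt d}$ and $r\sqrt d\le C_1\Phi$.

The theorem follows from (2), since the failure probabilities sum to less than $0.1$. ∎

## C Lower Bound

We begin with a form of the usual tracing inequality (Cai et al., 2021, 2023).

**Lemma 9.** *Let Assumption 2 hold. Let $D=(D_1,\dots,D_N)$ have i.i.d. records, let $D_0$ be a fresh record, and let $o=M(D)$ with $M$ being $(\varepsilon,\delta)$-DP. Suppose that for each fixed $o$, the statistic $\mathcal T(o,D_0)$ has mean zero and $|\mathcal T(o,D_0)|\le W(D_0)$, where $\mathbb Ee^{W/(Kd)}\le2$. Then*

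$$\Big|\sum_{n=1}^N\mathbb E\,\mathcal T(o,D_n)\Big|\le2m\sqrt{\mathbb E\,\mathcal T(o,D_0)^2}+2K .$$

**Proof.** Let $S=\mathcal T(o,D_n)$ and $S'=\mathcal T(o,D_0)$. Replacing the $n$th input by an independent copy shows that $S\approx_{\varepsilon,\delta}S'$. Both have tails at most $2e^{-s/(Kd)}$. Put

$$\iota=\int_0^\infty\min\{\delta,2e^{-s/(Kd)}\}\,ds=Kd\,\delta\log(2e/\delta)\le K/N.$$

Integrating the tails gives $\mathbb ES_+\le e^\varepsilon\mathbb ES'_++\iota$ and $\mathbb E(-S)_+\ge e^{-\varepsilon}\mathbb E(-S')_+-\iota$. Since $\mathbb ES'=0$ and $\varepsilon\le1$, we get $\mathbb ES\le2\varepsilon\,\mathbb E|S'|+2\iota$. Apply the same argument to $-S$ and sum over $n$. ∎

We will verify the moment condition using $\mathbb Ee^{\|\xi\|_2^2/(4d)}\le\sqrt2$.

### C.1 Tracing with a Posterior Sample

The vector $w'$ is drawn using $\vartheta$, so its dependence on $\vartheta$ must be accounted for. Let $\bar{\mathbb P}$ be the law of $(w,D,o,w')$ in the same experiment with covariance $2I$. Let $\mathrm{lr}_\vartheta$ be the likelihood ratio of the $N$ feature vectors under $H$ against $2I$. It is positive and smooth in $\vartheta$. Since $\kappa^{-1}I\preceq H\preceq I$, it is bounded and has bounded first derivatives. Put

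$$q_\vartheta(o,w)=\bar{\mathbb E}[\mathrm{lr}_\vartheta\mid o,w],\qquad q_\vartheta(o)=\bar{\mathbb E}[\mathrm{lr}_\vartheta\mid o].$$

Both are positive and continuously differentiable in $\vartheta$. By Bayes' rule, the law of $(o,w,w')$ given $\vartheta$ has $\bar{\mathbb P}$-density

$$p_\vartheta=\frac{q_\vartheta(o,w)\,q_\vartheta(o,w')}{q_\vartheta(o)}.\tag{11}$$

Under $\bar{\mathbb P}$ the posterior of $w$ has a Lebesgue density, so $w\ne w'$ almost surely. For fixed $w\neq w'$, all coordinates of $v$ are nonzero for Haar-almost every $Q$. By (11), they are also almost surely nonzero in our experiment.

We differentiate in two kinds of direction, always holding $(o,w,w')$ fixed.

- For $i\in I_t$ and $j\in I_{t+1}$, the derivative $\partial_{ij}$ rotates columns $i,j$ of $Q$, so that $\partial_{ij}v_i=-v_j$ and $\partial_{ij}v_j=v_i$. The score of one record is $2\sinh(g_t)\,\xi_i\xi_j$.
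- For the random spectrum and even $t$, the derivative $\partial_t$ is taken in $\frac12\log\lambda_t$. The score of one record is $\|\xi_{I_t}\|_2^2-b$.

The corresponding flow lines are circles and intervals, and the prior is uniform along them. Given $\vartheta$, the scores have mean zero and are pairwise uncorrelated.

**Lemma 10.** *Let $\partial_\alpha$ be distinct derivatives of these kinds, with scores $s_\alpha(\xi)$. Let $U_\alpha(\vartheta,w,w')$ be symmetric in $(w,w')$. Assume that $U_\alpha$ and $\partial_\alpha U_\alpha$ are bounded, and that $U_\alpha$ is Lipschitz on almost every flow line and vanishes at its endpoints, if any. If $|\sum_\alpha U_\alpha s_\alpha(\xi)|\le\Gamma(\|\xi\|_2^2+d)$ for all $\xi$, then*

$$\Big|\mathbb E\sum_\alpha\partial_\alpha U_\alpha\Big|\le4m\Big(\mathbb E\sum_\alpha U_\alpha^2\operatorname{Var}(s_\alpha\mid\vartheta)\Big)^{1/2}+24\,\Gamma .$$

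**Proof.** Let $S_\alpha=\sum_ns_\alpha(\xi_n)$. Differentiating under the conditional expectations gives

$$\partial_\alpha\log q_\vartheta(o,w)=\mathbb E[S_\alpha\mid\vartheta,o,w],\qquad \partial_\alpha\log q_\vartheta(o)=\mathbb E[S_\alpha\mid\vartheta,o].$$

In particular, $\partial_\alpha\log p_\vartheta$ is integrable. Integrate by parts along the flow lines, and use (11) and the symmetry of $U_\alpha$. This gives

$$\mathbb E\,\partial_\alpha U_\alpha=-\mathbb E[U_\alpha\,\partial_\alpha\log p_\vartheta]=-\mathbb E[\tilde U_\alpha S_\alpha],$$

where

$$\tilde U_\alpha=2\,\mathbb E[U_\alpha\mid\vartheta,o,w]-\mathbb E[U_\alpha\mid\vartheta,o].$$

Expanding the square shows that $\mathbb E[\tilde U_\alpha^2\mid\vartheta]\le4\,\mathbb E[U_\alpha^2\mid\vartheta]$.

Given $(\vartheta,w)$, the statistic $\mathcal T=\sum_\alpha\tilde U_\alpha s_\alpha(\xi)$ depends only on $o$ and one record. Its absolute value is at most $3\Gamma(\|\xi\|_2^2+d)$. Apply Lemma 9 with $K=12\Gamma$, and average over $(\vartheta,w)$ using Jensen's inequality. ∎

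### C.2 Proof of Lemma 4

Note that $b\ge2$ and $b\ge d/(2T)$.

**Part 1.** Condition on $\vartheta$. Then $w'$ is a post-processing of $o$, and so is $(\varepsilon,\delta)$-DP. Let $Q_1$ consist of the columns of $Q$ in $I_1$. For $s>0$, put $U=Q_1v_{I_1}/\sqrt{a_1+s}$. Then

$$-\operatorname{div}_wU=\frac b{\sqrt{a_1+s}}-\frac{a_1}{(a_1+s)^{3/2}}\ge\frac{b-1}{\sqrt{a_1+s}} .$$

The prior density $\pi_B$ of $w$ vanishes on the boundary of its support, and its score has covariance $\pi^2dB^{-2}I$. The likelihood is locally Lipschitz in $w$, and the score of one record is $\sigma^{-2}z\,\mathbf 1\{x^\top w>0\}\,x$. Integration by parts in $w$ gives

$$\mathbb E\frac{b-1}{\sqrt{a_1+s}}\le\mathbb E\|Q_1^\top\nabla\log\pi_B\|_2+\frac1{\sigma\sqrt\kappa}\sum_n\mathbb E\,\mathcal T(w',D_n),$$

where

$$\mathcal T=\frac z\sigma\,\mathbf 1\{x^\top w>0\}\,\frac{\langle v_{I_1},\xi_{I_1}\rangle}{\sqrt{a_1+s}} .$$

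The prior term is at most $\pi\sqrt{bd}/B$. On a fresh record, $\mathcal T$ has mean zero and variance at most one. Also $|\mathcal T|\le\frac12(z^2/\sigma^2+\|\xi\|_2^2)$. Lemma 9, applied given $w$ with $K=2$, bounds the sum by $2m+4\le6m$. Letting $s\downarrow0$,

$$\mathbb E\,a_1^{-1/2}\le\frac2b\Big(\frac{\pi\sqrt{bd}}B+\frac{6m}{\sigma\sqrt\kappa}\Big)\le\frac{CT}{\min\{B,\sqrt\kappa\,\sigma r\}} .$$

**Part 2.** Put $h_t=(g_t-1)_+$. Let $\chi$ be a bounded smooth function with $0\le\chi(s)\le s_+$ and $0\le\chi'\le1$. Write $c_t=\chi(\ell_t-h_t)$ and $V=\mathbb E\sum_tc_t\tanh c_t$. For $i\in I_t$ and $j\in I_{t+1}$, take

$$U_{ij}=c_t\,\frac{v_iv_j}{a_t+a_{t+1}} .$$

This function is even in $v$, hence symmetric in $(w,w')$. It is smooth on almost every circle, since $b\ge2$ keeps $a_t$ and $a_{t+1}$ positive there.

The rotation preserves $a_t+a_{t+1}$, and $\partial_{ij}\ell_t=-v_iv_j(a_t^{-1}+a_{t+1}^{-1})$. Hence

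$$\partial_{ij}U_{ij}=c_t\,\frac{v_i^2-v_j^2}{a_t+a_{t+1}}-\chi'(\ell_t-h_t)\,\frac{v_i^2v_j^2}{a_ta_{t+1}},$$

which is bounded. We have $(a_t-a_{t+1})/(a_t+a_{t+1})=\tanh\ell_t$. Also $\ell_t\ge c_t+h_t$ whenever $c_t>0$. Summing over the two blocks,

$$\sum_{i,j}\partial_{ij}U_{ij}=b\,c_t\tanh\ell_t-\chi'(\ell_t-h_t)\ge b\,c_t\tanh c_t-1.\tag{12}$$

Next, $\sinh g_t\le e\cosh h_t$, and $\cosh\ell_t\ge\cosh c_t\cosh h_t$ whenever $c_t>0$. Therefore

$$\sum_{i,j}4\sinh^2(g_t)\,U_{ij}^2=\frac{c_t^2\sinh^2g_t}{\cosh^2\ell_t}\le\frac{e^2c_t^2}{\cosh^2c_t}\le e^2\min\{1,\ c_t\tanh c_t\}.\tag{13}$$

By (13) and Cauchy–Schwarz, the sum of the $U_{ij}$ against their scores is at most $e\sum_t\|\xi_{I_t}\|_2\|\xi_{I_{t+1}}\|_2\le e\|\xi\|_2^2$ in absolute value. So Lemma 10 applies with $\Gamma=e$. Combined with (12) and (13), it gives

$$bV-T\le4e\,m\sqrt V+24e .$$

Consequently,

$$V\le C\Big(\frac Tb+\frac{m^2}{b^2}\Big)\le\frac{CT^2}{\min\{d,r^2\}} .$$

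For $s\ge0$, the inequality $\tanh s\ge s/(1+s)$ implies $s\le s\tanh s+\sqrt{s\tanh s}$. Thus $\mathbb E\sum_tc_t\le V+\sqrt{TV}$. Since $T\le\min\{d,r^2\}$, this is at most $CT^{3/2}/\min\{r,\sqrt d\}$. Let $\chi(s)\to s_+$ and apply Fatou's lemma.

**Part 3.** Let $F_t=\min\{(\ell_t)_+,R\}$, which is a function of $(Q,w,w')$ alone. On $[0,R]$, define

$$\Psi(g)=g-\sqrt R\,\min\{g,\sqrt R\}.$$

Then $\Psi(0)=\Psi(R)=0$, $|\Psi|\le R$ and $\Psi'(g)=1-\sqrt R\,\mathbf 1\{g<\sqrt R\}$ almost everywhere. For even $t$, take

$$U_t=F_{t-1}\Psi(g_{t-1})-F_t\Psi(g_t).$$

Since $g_{t-1}+g_t=R$, this vanishes at both ends of the flow line. Moreover, $|U_t|\le2R^2$ and

$$\partial_tU_t=F_{t-1}\Psi'(g_{t-1})+F_t\Psi'(g_t).$$

Each score has variance $2b$, and there are at most $T/2$ of them. Lemma 10 with $\Gamma=2R^2$ gives

$$\mathbb E\sum_{t<T}F_t\le\sqrt R\;\mathbb E\sum_{t<T}F_t\,\mathbf 1\{g_t<\sqrt R\}+CmR^2\sqrt d .$$

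We have $F_t\le g_t+\chi_t$ and $\mathbb E[g_t\mathbf 1\{g_t<\sqrt R\}]=\frac12$. Part 2 gives $\mathbb E\sum_t\chi_t\le CT$. So the first term on the right is at most $CT\sqrt R$. Finally, $(\ell_t)_+\le F_t+\chi_t$ because $h_t\le R$. ∎

### C.3 Proof of Theorem 5

Suppose that one of the two priors gives $\mathbb E\sum_t(\ell_t)_+\le\Delta$ for every $(\varepsilon,\delta)$-DP algorithm. We have

$$\|w-w'\|_H^2\ge a_T=a_1\exp\Big(-2\sum_{t<T}\ell_t\Big).$$

By Part 1 of Lemma 4 and two uses of Markov's inequality, with probability at least $0.8$,

$$\|w-w'\|_H^2\ge cT^{-2}e^{-20\Delta}\min\{B^2,\kappa\sigma^2r^2\}.$$

Let $\hat f$ be a predictor determined by $(o,\vartheta)$ that has excess risk at most $\alpha$ with probability at least $1/2$. Given $(o,\vartheta)$, the vectors $w,w'$ are i.i.d. By Jensen's inequality, with probability at least $1/4$ the excess risk is at most $\alpha$ under both of them. On that event, the triangle inequality gives $\mathbb E_x(f_w-f_{w'})^2\le8\alpha$, and (2) gives $\|w-w'\|_H^2\le32\alpha$. The two events intersect, so

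$$\mathcal M(\kappa,B)\ge cT^{-2}e^{-20\Delta}\min\{B^2,\kappa\sigma^2r^2\}.\tag{14}$$

**Part (a).** Use the fixed spectrum. Then $T\le2+\log\kappa$, and the hypothesis implies $T\le\min\{d/2,r^2\}$. Since $g_t\le1$, we have $\chi_t=(\ell_t)_+$. Part 2 of Lemma 4 gives $\Delta\le C$, and (14) is the claim.

**Part (b).** Let $\nu\in(0,1/2]$ be a constant to be chosen in terms of $\theta$. The risk $\mathcal M$ is monotone in both arguments. We may therefore replace $\kappa$ by $\min\{\kappa,B^2/(\sigma r)^2,e^{\nu^5\Phi}\}$, and then $B$ by $\sqrt\kappa\,\sigma r$. Write $L=\log\kappa$, so that $L\le\nu^5\Phi$.

If $L\le4$, apply (14) with $\kappa=T=1$. This gives $c\sigma^2r^2$, which suffices. Assume now that $L>4$.

*Case 1: $L\le\nu\min\{d,r^2\}$.* The fixed spectrum has $T\le L\le\min\{d/2,r^2\}$. Part 2 of Lemma 4 gives $\Delta\le C\sqrt\nu\,L$.

*Case 2: $L>\nu\min\{d,r^2\}$.* Since $L\le\nu^5r^2$, we must have $r^2>d$. Using $r\le d$,

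$$\nu d<L\le\nu^5r\sqrt d\le\nu^5d^{3/2},$$

so $d>\nu^{-8}$. Hence there is an odd $T\ge3$ in $[\nu^2d/2,\nu^2d]$. It satisfies $T\le\min\{d/2,r^2\}$ and $T\le\nu L$. Use the random spectrum, for which $1\le R\le2L/T$. Then

$$T\sqrt R\le\sqrt{2\nu}\,L,\qquad mR^2\sqrt d\le\frac{16L^2}{\nu^4r\sqrt d}\le16\nu L .$$

Part 3 of Lemma 4 again gives $\Delta\le C\sqrt\nu\,L$.

In both cases $T\le L$, so (14) yields

$$\mathcal M(\kappa,B)\ge c\,\sigma^2r^2L^{-2}\kappa^{1-C\sqrt\nu}.$$

Choose $\nu$ with $C\sqrt\nu\le\theta/2$. Since $L^2\le8\theta^{-2}\kappa^{\theta/2}$, the theorem follows with a sufficiently small $c_\theta\le\nu^5$. ∎
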